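\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\vol}{vol}

\title{The optimal accuracy of preference-based optimization\\ from noisy pairwise comparisons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A learner who is told only which of two noisy evaluations is smaller cannot, in general, drive the gradient of the expected cost to zero. We determine how small this gradient can be made. For $L$-smooth costs on $\R^d$ with gradient variance at most $\sigma^2$ and function-value variance at most $\sigma_f^2$, the minimax gradient norm after $T$ comparisons is, up to universal constants,
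\[
\min\big\{D^{1/12}\sigma^{2/3}(L\sigma_f)^{1/6},\;D^{1/20}(L\sigma_f)^{1/2}\big\},\qquad D=1+d/\log T,
\]
provided that $T$ exceeds a polynomial threshold and that the initial gap does not already give a smaller bound. A normalized descent method attains this level with $D=d+1$, improving the earlier residual error $\sqrt d\,(\sigma+\sqrt{L\sigma_f})$. Under additive noise with an arbitrary distribution of finite variance, the method has no residual error.
\end{abstract}

\section{Introduction}

Many decisions are tuned from judgments of the form ``this outcome was better than that one.'' The two outcomes often come from separate trials, each with its own disturbance. The judgment then compares two independent random costs, whereas the designer cares about their expectations. The cost that is smaller more often need not have the smaller mean, so repeating the comparison does not always help.

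With numerical feedback, random perturbations give gradient estimates whose noise can be averaged out \cite{flaxman}. With exact comparisons of a smooth deterministic objective, $\mathcal O(d\varepsilon^{-2})$ queries suffice to reach gradient norm $\varepsilon$ \cite{bergou,tang}. The difficulty lies in having noise and ordinal feedback together.

Most work on noisy comparisons assumes that the response is tied to the objective gap, as in \cite{jamieson}. For nonconvex objectives, \cite{elbakkali} analyzes random search when the oracle has a fixed advantage or reports a confidence score. The method of \cite{chayti} handles nonsmooth objectives by inverting a known link function. In \cite{chen}, the response probability is an unknown smooth function of the gap on a common sample, and $\mathcal O(d^2\varepsilon^{-6})$ comparisons give approximate stationarity. Without such assumptions there are qualitative obstructions. Exact comparisons on a common sample may fail to identify the minimizer \cite{saha} or the gradient direction \cite{chen}, and averaged signs are naturally related to medians rather than means \cite{morinaga}.

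The closest work is that of Wang, Wang and Johansson \cite{wang}. They compare two independent evaluations and assume only smoothness and bounded variances. Their theorem states that the average gradient norm of a sign-based method is $\tilde{\mathcal O}(T^{-1/2}+\sigma+\sigma_f)$. In the last inequality of their proof, the part that does not decay with $T$ is $c_d^{-1}(L\delta+\sigma+4\sigma_f/\delta)$, where $\delta$ is the perturbation radius and $c_d$ is of order $d^{-1/2}$. For the best $\delta$, this residual error is of order
\begin{equation}\label{eq:old}
\sqrt d\,\big(\sigma+\sqrt{L\sigma_f}\big).
\end{equation}
We know of no better guarantee under these assumptions, and of no lower bound on the residual error.

In this paper, we find the optimal residual error for the same oracle and assumptions. It is described by the function
\begin{equation}\label{eq:Phi}
\Phi(D):=\min\big\{D^{1/12}\sigma^{2/3}(L\sigma_f)^{1/6},\;D^{1/20}(L\sigma_f)^{1/2}\big\},\qquad D\ge1 .
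\end{equation}
Theorem~\ref{thm:upper} gives an efficient method with residual error $\mathcal O(\Phi(d+1))$. This improves \eqref{eq:old} by a factor of order at least $d^{9/20}$ for all noise levels, and it vanishes when $\sigma=0$, however large $\sigma_f$ is. Theorem~\ref{thm:lower} shows that no algorithm with $T$ comparisons can improve on the order $\Phi(1+d/\log T)$, unless the initial gap is already that small. Theorem~\ref{thm:minimax} attains this lower bound, including the logarithm.

Section~\ref{sec:problem} describes the model. Section~\ref{sec:main} contains the algorithm, its analysis, and the two optimality results. Section~\ref{sec:conclusion} concludes.

\medskip\noindent\textbf{Notations:}
We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, $\B$ for the closed unit ball of $\R^d$, and $\partial_e$ for the derivative along a unit vector $e$. We set $z_+=\max\{z,0\}$ and $\sgn(0)=0$. Logarithms are natural. The symbols $\mathcal O$, $\Omega$ and $\Theta$ in our results hide universal constants only. The symbol $\tilde{\mathcal O}$, used when quoting \cite{wang}, also hides powers of $\log T$.

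\section{Problem statement}\label{sec:problem}

Let $f:\R^d\times\Xi\to\R$ be a measurable cost and let $\xi\sim\mathcal D$. The objective is $F(x)=\E_\xi[f(x,\xi)]$ on $\R^d$. A query is a pair $(x,x')$. The oracle draws fresh independent samples $\xi,\zeta\sim\mathcal D$ and returns
\begin{equation}\label{eq:oracle}
y=\sgn\big(f(x,\xi)-f(x',\zeta)\big),
\end{equation}
where a tie is replaced by a fair random sign. If an oracle always resolves ties in favor of the same position, submitting the pair in random order produces this rule.

We use the two assumptions of \cite{wang}, and give a name to the initial gap.

\begin{assumption}\label{as:smooth}
For every $\xi$, the function $f(\cdot,\xi)$ is twice continuously differentiable and $\|\nabla^2f(\cdot,\xi)\|\le L$. The initial point satisfies $F(x_0)-\inf F\le\Delta$. Here $L,\Delta>0$.
\end{assumption}

\begin{assumption}\label{as:var}
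There are $\sigma,\sigma_f\ge0$ such that, for all $x\in\R^d$,
\[
\E_\xi\|\nabla f(x,\xi)-\nabla F(x)\|^2\le\sigma^2,\qquad \Var_\xi f(x,\xi)\le\sigma_f^2 .
\]
\end{assumption}

The gradient of $F$ is then $L$-Lipschitz, and consequently
\begin{equation}\label{eq:trivial}
\|\nabla F(x_0)\|\le\sqrt{2L\Delta}.
\end{equation}
We study the minimax error
\[
\mathcal E(T):=\inf\ \sup\ \E\|\nabla F(\hat x)\| .
\]
The infimum is over adaptive randomized algorithms that know $d,L,\Delta,\sigma,\sigma_f$, make at most $T$ queries anywhere in $\R^d$, and output an arbitrary point $\hat x$. The supremum is over all $(f,\mathcal D)$ satisfying Assumptions~\ref{as:smooth} and~\ref{as:var}.

\section{Main results}\label{sec:main}

We first give the method and its convergence guarantee, and then show that its residual error is essentially unavoidable.

\subsection{Algorithm}

As in \cite{tang,wang}, we multiply a random perturbation by the observed sign. There are two changes. First, both points are perturbed, independently and in balls of almost equal radius. Second, the signed perturbations are averaged over a batch, and the average is normalized. At $x_t$ we draw, independently for $i=1,\dots,m$,
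\[
u_i\sim\mathrm{Unif}(\B),\qquad u_i'\sim\mathrm{Unif}\big(\sqrt{d/(d+1)}\,\B\big).
\]
Let $y_i$ be the response to $(x_t+\delta u_i,\,x_t+\delta u_i')$. The update is
\begin{equation}\label{eq:update}
g_t=\frac1m\sum_{i=1}^m y_iu_i,\qquad w_t=\frac{g_t}{\|g_t\|},\qquad x_{t+1}=x_t-\delta w_t,
\end{equation}
with $w_t=0$ if $g_t=0$.

\begin{algorithm}[ht]
\caption{Normalized descent with two perturbed points}\label{alg:main}
\begin{algorithmic}
\REQUIRE Initial point $x_0$, number of iterations $K$, batch size $m$, radius $\delta$.
\FOR{$t=0,\dots,K-1$}
\STATE Draw $(u_i,u_i')$ and query $(x_t+\delta u_i,\,x_t+\delta u_i')$ for $i=1,\dots,m$
\STATE Compute $x_{t+1}$ from \eqref{eq:update}
\ENDFOR
\STATE Output $\hat x$, drawn uniformly from $x_0,\dots,x_{K-1}$
\end{algorithmic}
\end{algorithm}

\subsection{Convergence analysis}

Let $G_t:=\E\|\nabla F(x_t)\|$. We fix $C_0=6400$ and $c_0=1/50000$; these constants are not optimized. For $\varepsilon>0$ and $\theta\in(0,1)$, put
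\begin{equation}\label{eq:params}
\delta=\frac\varepsilon L,\qquad K=\Big\lceil\frac{L\Delta}{\varepsilon^2}\Big\rceil,\qquad
\beta=\min\Big\{1,\frac{\theta\varepsilon^2}{L\sigma_f}\Big\},\qquad
N(\varepsilon)=\frac{dL\Delta}{\varepsilon^2}+\frac{d^2L^3\Delta\sigma_f^2}{\varepsilon^6},
\end{equation}
with $\beta=1$ if $\sigma_f=0$.

\begin{theorem}\label{thm:upper}
Suppose that Assumptions~\ref{as:smooth} and~\ref{as:var} hold, and let $\varepsilon>0$ satisfy $\Phi(d+1)\le\varepsilon\le\sqrt{L\Delta}$. Take $\theta=(d+1)^{-1/2}$, the parameters \eqref{eq:params}, and $m=\lceil10/(c_0\theta\beta)^2\rceil$. Then Algorithm~\ref{alg:main} makes $\mathcal O(N(\varepsilon))$ comparisons and satisfies $\frac1K\sum_{t=0}^{K-1}G_t=\mathcal O(\varepsilon)$.

Consequently, for every $T\ge1$ the method can be tuned to use at most $T$ comparisons and achieve
\begin{equation}\label{eq:rate}
\E\|\nabla F(\hat x)\|=\mathcal O\bigg(\Big(\frac{dL\Delta}{T}\Big)^{1/2}+\Big(\frac{d^2L^3\Delta\sigma_f^2}{T}\Big)^{1/6}+\Phi(d+1)\bigg),
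\end{equation}
where we return $x_0$ if the tuned $\varepsilon$ exceeds $\sqrt{L\Delta}$.
\end{theorem}

The proof weighs a gain against a loss. The gain is proportional to the probability $a$ that two independent evaluations land in the same short interval. The loss comes from samples whose slope opposes that of $F$. If these samples have total weight $\tau$, the loss is only of order $\tau\sqrt a$, because no short interval has probability above $\sqrt a$. The condition that $\tau$ be small relative to $\sqrt a$ produces \eqref{eq:Phi}.

The first lemma bounds $\tau$. Its second bound is a form of Landau's inequality between a function and its first two derivatives. Write $n(x,\xi)=f(x,\xi)-F(x)$.

\begin{lemma}\label{lem:tail}
For every $x\in\R^d$, unit vector $e$ and $\lambda>0$,
\[
\E_\xi\big(|\partial_en(x,\xi)|-\lambda\big)_+\le\lambda\,\tau(\lambda),\qquad
\tau(\lambda):=8\min\Big\{\frac{\sigma^2}{\lambda^2},\frac{L^2\sigma_f^2}{\lambda^4}\Big\}.
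\]
\end{lemma}

\begin{proof}
For $c>0$ we have $(z-c)_+\le z^2/(4c)$. Hence the expectation is at most $\sigma^2/(4\lambda)$.

Next, let $\rho=\lambda/(2L)$ and $W=n(x+\rho e,\xi)-n(x,\xi)$, so that $\E W^2\le4\sigma_f^2$. Since $\nabla n(\cdot,\xi)$ is $2L$-Lipschitz,
\[
|\partial_en(x,\xi)|\le|W|/\rho+L\rho=|W|/\rho+\lambda/2 .
\]
The expectation is therefore at most
$\E(|W|/\rho-\lambda/2)_+\le\E W^2/(2\lambda\rho^2)\le8L^2\sigma_f^2/\lambda^3$.
\end{proof}

We state the main estimate for a class of sampling sets, since Section~\ref{sec:minimax} needs it as well. Fix a unit vector $e$ and write points as $se+v$ with $v\perp e$. Sets $\mathcal U'\subseteq\mathcal U\subseteq\B$ of positive volume form an \emph{$(e,\theta)$-admissible pair} if the following hold, with $u$ and $u'$ uniform on $\mathcal U$ and $\mathcal U'$.
\begin{enumerate}
\item[(a)] $\mathcal U=\{se+v:v\in\mathcal V,\ |s|\le r(v)\}$ for some $\mathcal V\subseteq e^\perp$ and some function $r\ge0$, and $r(v)\ge\theta$ whenever $se+v\in\mathcal U'$.
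\item[(b)] $\vol\mathcal U'\ge\frac12\vol\mathcal U$ and $\E\langle u,e\rangle^2\le\theta^2$.
\item[(c)] $\Var\varphi(u')\le2\theta^2$ for every $1$-Lipschitz function $\varphi:\B\to\R$.
\end{enumerate}

\begin{lemma}\label{lem:key}
Let $\theta\in(0,1)$ and $\varepsilon>0$ satisfy $\varepsilon\ge\Phi(\theta^{-2})$, and define $\delta,\beta$ by \eqref{eq:params}. Suppose that
\[
\|\nabla F(x)\|\ge C_0\varepsilon\qquad\text{and}\qquad\langle\nabla F(x),e\rangle\ge\tfrac14\|\nabla F(x)\| .
\]
Let $u,u'$ be independent and uniform on the sets $\mathcal U,\mathcal U'$ of an $(e,\theta)$-admissible pair. Then the response $y$ to $(x+\delta u,x+\delta u')$ satisfies
\[
\E\big[y\langle u,e\rangle\big]\ge c_0\theta\beta .
\]
\end{lemma}

\begin{proof}
Set $\lambda=\|\nabla F(x)\|/16\ge400\varepsilon$, $\tau=\tau(\lambda)$ and $h=\lambda\delta\theta/2\ge\theta\varepsilon^2/L$. On the ball $x+\delta\B$, the gradient of $F$ differs from $\nabla F(x)$ by at most $\varepsilon\le\lambda$. On that ball, therefore,
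\begin{equation}\label{eq:local}
\partial_eF\ge3\lambda,\qquad\|\nabla F\|\le17\lambda .
\end{equation}
Let $Z=f(x+\delta u,\xi)$ and $Z'=f(x+\delta u',\zeta)$. Divide $\R$ into the cells $[jh,(j+1)h)$, $j\in\mathbb Z$. Let $p_j$ be the probability that $Z'$ lies in cell $j$, and put $a=\sum_jp_j^2$. A closed interval of length $\ell$ meets at most $2+\ell/h$ cells.

\smallskip\noindent\emph{Step 1: the sizes of $a$ and $\tau$.}
The law of total variance, condition (c) and \eqref{eq:local} give
\[
\Var Z'\le\sigma_f^2+2\theta^2(17\lambda\delta)^2\le(\sigma_f+49h)^2 .
\]
By Chebyshev's inequality, $Z'$ lies with probability at least $3/4$ in an interval of length $4(\sigma_f+49h)$. This interval meets at most $4\sigma_f/h+198\le202/\beta$ cells. The Cauchy--Schwarz inequality then gives
\begin{equation}\label{eq:a}
a\ge\frac9{16}\cdot\frac\beta{202}\ge\frac\beta{360}.
\end{equation}
We claim that $\min\{\sigma^2/\varepsilon^2,L^2\sigma_f^2/\varepsilon^4\}\le\sqrt\beta$. If $\beta=1$, this follows from $L\sigma_f\le\theta\varepsilon^2$. If $\beta<1$, then $\sqrt\beta=\varepsilon\sqrt{\theta/(L\sigma_f)}$, and the claim says that
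\[
\varepsilon^3\ge\theta^{-1/2}\sigma^2(L\sigma_f)^{1/2}\qquad\text{or}\qquad\varepsilon^5\ge\theta^{-1/2}(L\sigma_f)^{5/2}.
\]
This is exactly the hypothesis $\varepsilon\ge\Phi(\theta^{-2})$. Using $\lambda\ge400\varepsilon$ and \eqref{eq:a}, we obtain
\begin{equation}\label{eq:tau}
\tau\le\frac{8\sqrt\beta}{400^2}\le\frac{\sqrt a}{1000}.
\end{equation}

\smallskip\noindent\emph{Step 2: a covariance formula.}
Define $M(z)=\E\sgn(z-Z')$. Every $p_j$ is at most $\sqrt a$, so for $\ell\ge0$,
\begin{equation}\label{eq:M}
0\le M(z+\ell)-M(z)\le2\,\Prob(z\le Z'\le z+\ell)\le2\sqrt a\,(2+\ell/h).
\end{equation}
Write $u=se+v$. Given $v$, the coordinate $s$ is uniform on $[-r(v),r(v)]$. Let $\tilde s$ also be uniform on this interval, conditionally independent of $(s,\xi)$ given $v$. Put $\tilde Z=f(x+\delta(\tilde se+v),\xi)$, with the same sample $\xi$ as in $Z$. This variable is used only in the analysis. Given $(v,\xi)$, the variables $s$ and $\tilde s$ are independent, identically distributed and centered. Hence
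\begin{equation}\label{eq:cov}
\E[y\langle u,e\rangle]=\E[sM(Z)]=\tfrac12\E J,\qquad J:=(s-\tilde s)\big(M(Z)-M(\tilde Z)\big).
\end{equation}
Almost surely $s\neq\tilde s$, and we may define
\[
\Lambda=\frac{Z-\tilde Z}{\delta(s-\tilde s)},\qquad Y=\Big(2-\frac\Lambda\lambda\Big)_+ .
\]
The slope $\Lambda$ is the average of $\partial_ef(\cdot,\xi)$ over a segment in $x+\delta\B$. On this segment, \eqref{eq:local} gives $2\lambda-\partial_ef\le|\partial_en|-\lambda$. Since $\xi$ is independent of $(v,s,\tilde s)$, Jensen's inequality and Lemma~\ref{lem:tail} yield
\begin{equation}\label{eq:Y}
\E[Y\mid v,s,\tilde s]\le\tau .
\end{equation}

\smallskip\noindent\emph{Step 3: the loss.}
Let $\chi=\sgn(s)$, which is almost surely $\pm1$. Define
\[
Q=\chi\big(M(Z)-M(Z-\chi h)\big),\qquad\mathcal A=\{u\in\mathcal U',\ \chi\tilde s\le-r(v)/2\}.
\]
By \eqref{eq:M}, $0\le Q\le6\sqrt a$. We show that
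\begin{equation}\label{eq:pointwise}
J\ge\frac\theta2\,Q\one_{\mathcal A}-\sqrt a\,Y\Big(3\theta+2|s-\tilde s|+\frac{4(s-\tilde s)^2}\theta\Big).
\end{equation}
Note first that $J\ge0$ whenever $\Lambda\ge0$, because $M$ is nondecreasing.

Suppose that $\Lambda\ge\lambda$. On $\mathcal A$, condition (a) gives $\chi(s-\tilde s)\ge\theta/2$, and thus $\chi(Z-\tilde Z)\ge\lambda\delta\theta/2=h$. Monotonicity of $M$ gives $J\ge\theta Q/2$ on $\mathcal A$. This proves \eqref{eq:pointwise} in the present case.

Suppose that $\Lambda<\lambda$. Then $Y\ge1$, so $\theta Q/2\le3\theta\sqrt a\,Y$. This suffices if $\Lambda\ge0$. If $\Lambda<0$, then $Y=2+|\Lambda|/\lambda$, and \eqref{eq:M} gives
\[
|J|\le2\sqrt a\,|s-\tilde s|\Big(2+\frac{|\Lambda|}\lambda\cdot\frac{2|s-\tilde s|}\theta\Big)
\le\sqrt a\,Y\Big(2|s-\tilde s|+\frac{4(s-\tilde s)^2}\theta\Big).
\]
Thus \eqref{eq:pointwise} holds in all cases.

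By (b), $\E(s-\tilde s)^2=2\E s^2\le2\theta^2$. Together with \eqref{eq:Y}, this bounds the expectation of the subtracted term in \eqref{eq:pointwise} by
\begin{equation}\label{eq:loss}
(3+2\sqrt2+8)\,\theta\tau\sqrt a\le14\,\theta\tau\sqrt a .
\end{equation}

\smallskip\noindent\emph{Step 4: the gain.}
Given $(u,\xi)$ with $u\in\mathcal U'$, the event $\mathcal A$ has probability $1/4$. By (b),
\[
\E[Q\one_{\mathcal A}]\ge\tfrac18\,\E[Q\mid u\in\mathcal U'].
\]
Condition on $u\in\mathcal U'$ and let $\chi'=\sgn\langle u',e\rangle$. Then $(\chi,Z)$ and $(\chi',Z')$ are independent and identically distributed, and $\E[Q\mid u\in\mathcal U']$ is the expectation of
\[
\chi\big(\sgn(Z-Z')-\sgn(Z-Z'-\chi h)\big)\ge0 .
\]
Let $\mathcal S$ be the event that $\chi=\chi'$ and that $Z,Z'$ lie in the same cell. On $\mathcal S$ we have $|Z-Z'|<h$, so the last expression equals $1+\chi\sgn(Z-Z')$. Exchanging the two pairs shows that $\chi\sgn(Z-Z')\one_{\mathcal S}$ has mean zero. Split $p_j=p_j^++p_j^-$ according to the value of $\chi'$. Then
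\[
\E[Q\mid u\in\mathcal U']\ge\Prob(\mathcal S\mid u\in\mathcal U')=\sum_j\big((p_j^+)^2+(p_j^-)^2\big)\ge\frac a2 .
\]

We now take expectations in \eqref{eq:pointwise} and use \eqref{eq:loss} and \eqref{eq:tau}:
\[
\E J\ge\frac{\theta a}{32}-\frac{14\,\theta a}{1000}\ge\frac{\theta a}{64}.
\]
By \eqref{eq:cov} and \eqref{eq:a}, $\E[y\langle u,e\rangle]\ge\theta\beta/46080\ge c_0\theta\beta$.
\end{proof}

The last ingredient is the usual argument for normalized descent.

\begin{lemma}\label{lem:descent}
Let $x_{t+1}=x_t-\delta w_t$ with $\|w_t\|\le1$, and take $\delta,K$ from \eqref{eq:params}. Suppose that whenever $\|\nabla F(x_t)\|\ge C_0\varepsilon$, the inequality $\langle\nabla F(x_t),w_t\rangle\ge\frac12\|\nabla F(x_t)\|$ has probability at least $9/10$ given $x_t$. Then
\[
\frac1K\sum_{t=0}^{K-1}G_t\le(4C_0+5)\varepsilon .
\]
\end{lemma}

\begin{proof}
We always have $\langle\nabla F(x_t),w_t\rangle\ge-\|\nabla F(x_t)\|$, and $\frac9{20}-\frac1{10}\ge\frac13$. Treating large and small gradients separately gives
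\[
\E[\langle\nabla F(x_t),w_t\rangle\mid x_t]\ge\tfrac13\|\nabla F(x_t)\|-\tfrac43C_0\varepsilon .
\]
By smoothness,
$\E F(x_{t+1})\le\E F(x_t)-\frac\delta3(G_t-4C_0\varepsilon)+\frac{\delta\varepsilon}2$.
Summing over $t$ bounds the average of the $G_t$ by $3\Delta/(K\delta)+4C_0\varepsilon+\frac32\varepsilon$. Finally, $\Delta/(K\delta)\le\varepsilon$.
\end{proof}

We use two standard facts. The unit sphere of $\R^{j+2}$ has Poincar\'e constant $1/(j+1)$ \cite{bakry}, and its uniform measure projects to the uniform measure on the unit ball of $\R^j$. Hence, for $u$ uniform on that ball and every $1$-Lipschitz $\varphi$,
\begin{equation}\label{eq:poincare}
\Var\varphi(u)\le\frac1{j+1}.
\end{equation}
Also, if $w$ and $\nu$ are unit vectors with $\langle w,\nu\rangle<\frac12$, then $e_0=(\nu-w)/\|\nu-w\|$ satisfies
\begin{equation}\label{eq:separate}
\langle e_0,\nu\rangle=-\langle e_0,w\rangle=\tfrac12\|\nu-w\|>\tfrac12 .
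\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
With $\theta^2=1/(d+1)$, the sets $\mathcal U=\B$ and $\mathcal U'=\sqrt{1-\theta^2}\,\B$ are admissible for every $e$. Condition (a) holds with $r(v)=\sqrt{1-\|v\|^2}$. For (b), the volume ratio is $(1+1/d)^{-d/2}\ge\exp(-1/2)$, and $\E\langle u,e\rangle^2=1/(d+2)$. Condition (c) follows from \eqref{eq:poincare}.

Condition on $x_t$, assume $\|\nabla F(x_t)\|\ge C_0\varepsilon$, and let $\nu=\nabla F(x_t)/\|\nabla F(x_t)\|$. Since $\E\|g_t-\E g_t\|^2\le1/m$, we have $\|g_t-\E g_t\|<c_0\theta\beta$ with probability at least $9/10$. On this event, Lemma~\ref{lem:key} gives $\langle g_t,e\rangle>0$ for every unit $e$ with $\langle e,\nu\rangle\ge1/4$. In particular $g_t\ne0$, and \eqref{eq:separate} rules out $\langle w_t,\nu\rangle<1/2$. Lemma~\ref{lem:descent} now bounds the average gradient norm.

Since $K\le2L\Delta/\varepsilon^2$ and $(\theta\beta)^{-2}\le4(d+d^2L^2\sigma_f^2/\varepsilon^4)$, we have $Km\le C_1N(\varepsilon)$ for a universal $C_1$. Given $T$, choose
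\[
\varepsilon=\max\Big\{\Phi(d+1),\ \Big(\frac{2C_1dL\Delta}T\Big)^{1/2},\ \Big(\frac{2C_1d^2L^3\Delta\sigma_f^2}T\Big)^{1/6}\Big\},
\]
so that $C_1N(\varepsilon)\le T$. Then \eqref{eq:rate} follows from the first part if $\varepsilon\le\sqrt{L\Delta}$, and from \eqref{eq:trivial} otherwise.
\end{proof}

\begin{remark}
If $f(x,\xi)=F(x)+\xi$, then $\sigma=0$ and \eqref{eq:rate} tends to zero. The complexity has the order $d^2\varepsilon^{-6}$ that \cite{chen} obtains for smooth links. Here the noise needs only a finite variance, so the induced link may be discontinuous or flat on intervals. For $\sigma_f=0$ we recover the order $d\varepsilon^{-2}$ of \cite{bergou,tang}.
\end{remark}

\subsection{Lower bound}

We now construct costs for which the response is an exactly fair coin on most of the space, although $\nabla F$ is not small there. Hiding a function by concentration of measure is a known technique for optimization with inexact values \cite{singer,jin}, and \cite{jin} also uses sines to make the construction periodic. In our setting the noise must in addition be unbiased, smooth, and of small variance.

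\begin{theorem}\label{thm:lower}
For all $d\ge1$, $T\ge2$ and $L,\Delta,\sigma,\sigma_f>0$,
\[
\mathcal E(T)\ge\frac1{400}\min\Big\{\sqrt{L\Delta},\ \Phi\Big(1+\frac d{\log T}\Big)\Big\}.
\]
\end{theorem}

\begin{proof}
Let $D=1+d/\log T$ and
\[
\varepsilon=\frac1{64}\min\{\sqrt{L\Delta},\Phi(D)\},\qquad b=\frac{\varepsilon^2}L,\qquad h=\frac{5b}{\sqrt D},\qquad\kappa=\Big(\frac{10h}{\sigma_f}\Big)^{1/2}.
\]
Thus $\kappa^2=50\varepsilon^2/(L\sigma_f\sqrt D)$. The definition of $\Phi$ gives
\[
\kappa^2\le\frac{50}{64^2},\qquad
(8\kappa\varepsilon^2)^2=\frac{3200\,\varepsilon^6}{L\sigma_f\sqrt D}\le\sigma^4,\qquad
\Big(\frac{32\kappa b^2}{\sigma_f^2}\Big)^2=\frac{51200\,\varepsilon^{10}}{(L\sigma_f)^5\sqrt D}\le1 .
\]
Therefore
\begin{equation}\label{eq:kappa}
\kappa\le\tfrac18,\qquad8\kappa\varepsilon^2\le\sigma^2,\qquad8\kappa b^2\le\sigma_f^2/4 .
\end{equation}

\smallskip\noindent\emph{Step 1: the instance.}
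Write $x^{(i)}$ for the coordinates of $x$. For phases $\phi\in[0,2\pi)^d$, let
\[
H(x)=\frac bd\sum_{i=1}^d\sin(\omega x^{(i)}+\phi_i),\qquad\omega=\frac{L\sqrt d}\varepsilon .
\]
Then $|H|\le b$, $\|\nabla^2H\|\le L$, and
\begin{equation}\label{eq:gradH}
\|\nabla H(x)\|^2=\frac{\varepsilon^2}d\sum_{i=1}^d\cos^2(\omega x^{(i)}+\phi_i)\le\varepsilon^2 .
\end{equation}
A sample has one of three types $j\in\{0,1,2\}$. Its probability $q_j$, sign $A_j$ and width $\ell_j$ are given by
\begin{gather*}
(q_0,q_1,q_2)=q_0\Big(1,\ \kappa,\ \frac{2\kappa}{\sqrt{1+\kappa^2}}\Big),\qquad(A_0,A_1,A_2)=(1,1,-1),\\
(\ell_0,\ell_1,\ell_2)=\frac{\sigma_f}5\Big(1,\ \kappa^2,\ \frac{2\kappa^2}{1+\kappa^2}\Big),
\end{gather*}
where $q_0$ normalizes the probabilities. Note that $2h=\ell_1\le\ell_2\le\ell_0$ and $2h<\ell_0$. Given the type $j$, let $A=A_j$, and let $B$ be uniform on the interval of length $\ell_j$ centered at $2(j-1)\ell_0$. Define
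\[
f(x,\xi)=A\,H(x)+B,\qquad\xi=(A,B).
\]
Since $q_2\le2\kappa\le1/4$, we have $\E A\in[\frac12,1]$ and $\Var A\le4q_2\le8\kappa$. Each $f(\cdot,\xi)$ is $L$-smooth, and $F=(\E A)H+\E B$ has gap at most $2b\le\Delta$. By \eqref{eq:kappa} and \eqref{eq:gradH}, the gradient variance is at most $8\kappa\varepsilon^2\le\sigma^2$. Since $|B|\le\frac52\ell_0=\sigma_f/2$, the standard deviation of $f(x,\xi)$ is at most $\sqrt{8\kappa}\,b+\sigma_f/2\le\sigma_f$. Both assumptions hold for every $\phi$.

\smallskip\noindent\emph{Step 2: the response is a fair coin if $|H(x)|,|H(x')|\le h$.}
The three intervals supporting $B$ are separated by at least $\ell_0>2h$. Two samples of different types are therefore ordered by their types. The type pairs $(i,j)$ and $(j,i)$ are equally likely, so their contributions to $\E y$ cancel.

Put $z=H(x)-H(x')$, so that $|z|\le2h\le\ell_j$ for all $j$. If both samples have type $j$, the difference of their offsets has the triangular distribution on $[-\ell_j,\ell_j]$. The mean response is then $A_j(2z/\ell_j-z|z|/\ell_j^2)$. Hence
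\[
\E y=2z\sum_j\frac{A_jq_j^2}{\ell_j}-z|z|\sum_j\frac{A_jq_j^2}{\ell_j^2}.
\]
Both sums vanish:
\[
\sum_j\frac{A_jq_j^2}{\ell_j}=\frac{q_0^2}{\ell_0}(1+1-2)=0,\qquad
\sum_j\frac{A_jq_j^2}{\ell_j^2}=\frac{q_0^2}{\ell_0^2}\Big(1+\frac1{\kappa^2}-\frac{1+\kappa^2}{\kappa^2}\Big)=0 .
\]

\smallskip\noindent\emph{Step 3: the phases stay hidden.}
Draw the phases independently and uniformly, and fix $x$. If $d\le\log T$, then $D\le2$ and $h\ge b$, so $|H(x)|\le h$ surely. Otherwise $D\le2d/\log T$, and Hoeffding's inequality gives
\[
\Prob(|H(x)|>h)\le2\exp\Big(-\frac{dh^2}{2b^2}\Big)=2\exp\Big(-\frac{25d}{2D}\Big)\le2T^{-6}.
\]
Moreover, \eqref{eq:gradH} gives $\E\|\nabla H(x)\|\ge\E\|\nabla H(x)\|^2/\varepsilon=\varepsilon/2$.

Fix an algorithm. Generate its $i$th response from an independent variable $U_i$, uniform on $[0,1]$, by answering $+1$ exactly when $U_i$ is at most the probability of $+1$. Consider a second run with the same internal randomness, in which the answer is $+1$ exactly when $U_i\le1/2$. The at most $2T$ points queried in the second run, and its output $\hat x^\circ$, are independent of $\phi$. With probability at least $1-4T^{-5}\ge7/8$, all these query points satisfy $|H|\le h$. On that event the two runs coincide, by Step~2 and induction on $i$. Since $\|\nabla H\|\le\varepsilon$,
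\[
\E\|\nabla F(\hat x)\|\ge\frac12\Big(\E\|\nabla H(\hat x^\circ)\|-\frac\varepsilon8\Big)\ge\frac{3\varepsilon}{16}.
\]
Some fixed $\phi$ attains at least this average, and $3/(16\cdot64)>1/400$.
\end{proof}

\begin{remark}
Fix $d,L,\Delta$, let $\sigma=\sigma_f=\rho\to0$, and take $T=\lceil\rho^{-2}\rceil$. Theorem~\ref{thm:lower} gives an error of order at least $\rho^{5/6}$. No algorithm can therefore satisfy the bound $\tilde{\mathcal O}(T^{-1/2}+\sigma+\sigma_f)$ stated in \cite{wang} with constants independent of the noise levels. That statement omits the term $L\delta$ of its proof, which does not decay for constant $\delta$. This is why we compare our result with \eqref{eq:old}.
\end{remark}

\subsection{The minimax error}\label{sec:minimax}

For $T\ge3$ we have $\Phi(d+1)\le(\log T)^{1/12}\,\Phi(1+d/\log T)$. The residual term of Algorithm~\ref{alg:main} thus exceeds that of Theorem~\ref{thm:lower} by a factor $\mathcal O((\log T)^{1/12})$. A different way of extracting a direction from each batch removes this factor.

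\begin{theorem}\label{thm:minimax}
There is a universal constant $C$ such that, for all $d\ge1$, all $L,\Delta,\sigma,\sigma_f>0$ and all $T\ge C\big(1+N(\Phi(1))\big)^2$,
\[
\mathcal E(T)=\Theta\Big(\min\Big\{\sqrt{L\Delta},\ \Phi\Big(1+\frac d{\log T}\Big)\Big\}\Big).
\]
In particular, in every dimension,
\[
\lim_{T\to\infty}\mathcal E(T)=\Theta\Big(\min\big\{\sqrt{L\Delta},\ \sigma^{2/3}(L\sigma_f)^{1/6},\ \sqrt{L\sigma_f}\big\}\Big).
\]
\end{theorem}

The method selects a direction that agrees with a family of one-dimensional tests. This principle is familiar from robust mean estimation \cite{lugosi}.

\begin{proof}
By Theorem~\ref{thm:lower} and \eqref{eq:trivial}, it suffices to prove $\mathcal E(T)=\mathcal O(\Phi(1+d/\log T))$. Put
\[
k=\tfrac14\log T,\qquad\theta^2=\frac k{d+k},\qquad\varepsilon=\Phi(\theta^{-2})=\Phi(1+d/k).
\]
For large $C$ we have $k\ge2$. Also $\Phi(1)\le\varepsilon\le2\Phi(1+d/\log T)$. If $\varepsilon>\sqrt{L\Delta}$, we return $x_0$. Otherwise define $\delta,K,\beta$ by \eqref{eq:params}.

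\smallskip\noindent\emph{Step 1: cylinders.}
For a unit vector $e$, let
\[
\mathcal C(e)=\{se+v:\ v\perp e,\ |s|\le\theta,\ \|v\|^2\le1-\theta^2\}\subseteq\B .
\]
The pair $\mathcal U=\mathcal U'=\mathcal C(e)$ satisfies (a) and (b), with $r\equiv\theta$. Under the uniform law on $\mathcal C(e)$, the coordinates $s$ and $v$ are independent. The Efron--Stein inequality and \eqref{eq:poincare} with $j=d-1$ bound the variance of a $1$-Lipschitz function by
\[
\frac{\theta^2}3+\frac{1-\theta^2}d=\frac{\theta^2}3+\frac{\theta^2}k\le2\theta^2 ,
\]
where the second term is not needed if $d=1$. The pair is therefore admissible.

For a uniform point of the ball $\sqrt{1-\theta^2}\,\B$, we have $\E s^2=(1-\theta^2)/(d+2)\le\theta^2/2$. By Markov's inequality, $\mathcal C(e)$ contains at least half of this ball. Hence
\begin{equation}\label{eq:V}
V:=\frac{\vol\mathcal C(e)}{\vol\B}\ge\frac12\Big(1+\frac kd\Big)^{-d/2}\ge\frac12\exp(-k/2).
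\end{equation}

\smallskip\noindent\emph{Step 2: the method.}
The standard volume bound gives a $\frac18$-net of the unit sphere with at most $17^d$ points. Adding their negatives gives a net $\mathcal N=-\mathcal N$ with $|\mathcal N|\le2\cdot17^d$. At $x_t$, draw $u_1,u_1',\dots,u_m,u_m'$ independently and uniformly from $\B$, where
\[
m=\Big\lceil\frac{32\exp(2k)\log(20\cdot17^d)}{(c_0\beta)^2}\Big\rceil .
\]
Let $y_i$ be the response to $(x_t+\delta u_i,x_t+\delta u_i')$, and define
\[
S(e)=\frac1m\sum_{i=1}^my_i\langle u_i,e\rangle\,\one\{u_i,u_i'\in\mathcal C(e)\}.
\]
Since $\mathcal C(-e)=\mathcal C(e)$, we have $S(-e)=-S(e)$. Call $w\in\mathcal N$ \emph{consistent} if $S(e)>0$ for all $e\in\mathcal N$ with $\langle e,w\rangle\ge3/8$. Let $w_t$ be the first consistent point in a fixed ordering of $\mathcal N$, or zero if there is none. Set $x_{t+1}=x_t-\delta w_t$, and output a point drawn uniformly from $x_0,\dots,x_{K-1}$.

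\smallskip\noindent\emph{Step 3: accuracy.}
Condition on $x_t$ with $\|\nabla F(x_t)\|\ge C_0\varepsilon$, and let $\nu$ be the normalized gradient. If $\langle e,\nu\rangle\ge1/4$, Lemma~\ref{lem:key} gives $\E S(e)\ge V^2c_0\theta\beta$. The summands of $S(e)$ lie in $[-\theta,\theta]$. By Hoeffding's inequality and \eqref{eq:V},
\[
\Prob(S(e)\le0)\le\exp\big(-mV^4c_0^2\beta^2/2\big)\le\frac1{20\cdot17^d}.
\]
Thus, with probability at least $9/10$, we have $S(e)>0$ for all $e\in\mathcal N$ with $\langle e,\nu\rangle\ge1/4$. We work on this event.

A point of $\mathcal N$ within $1/8$ of $\nu$ is consistent, so $w_t\ne0$. Now let $w\in\mathcal N$ satisfy $\langle w,\nu\rangle<1/2$, and choose $e\in\mathcal N$ within $1/8$ of the vector $e_0$ in \eqref{eq:separate}. Then $\langle e,\nu\rangle>3/8$, so $S(-e)=-S(e)<0$. Since also $\langle-e,w\rangle>3/8$, the point $w$ is not consistent. It follows that $\langle w_t,\nu\rangle\ge1/2$. Lemma~\ref{lem:descent} gives $\E\|\nabla F(\hat x)\|\le(4C_0+5)\varepsilon$.

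\smallskip\noindent\emph{Step 4: the number of comparisons.}
Since $\theta^{-2}\le2d$, we have $\beta^{-2}\le1+2dL^2\sigma_f^2/\varepsilon^4$. The function $N$ is decreasing. For a universal $C_2$, therefore,
\[
Km\le C_2\exp(2k)\,N(\varepsilon)\le C_2\sqrt T\,N(\Phi(1))\le T,
\]
provided that $C\ge C_2^2$. This proves the first claim. The limit exists because $\mathcal E$ is nonincreasing, and its order follows by letting $T\to\infty$.
\end{proof}

\section{Conclusions}\label{sec:conclusion}

We determined, up to universal constants, the stationarity that comparisons of two independent evaluations can guarantee under smoothness and bounded variance, for all budgets beyond a polynomial threshold. With an unlimited budget, the residual error has order $\min\{\sigma^{2/3}(L\sigma_f)^{1/6},\sqrt{L\sigma_f}\}$ in every dimension. A finite budget multiplies the two terms by the powers $1/12$ and $1/20$ of $1+d/\log T$.

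Algorithm~\ref{alg:main} comes within a factor $\mathcal O((\log T)^{1/12})$ of this level and uses $\mathcal O(d)$ arithmetic operations per comparison. The method that removes this factor searches a net of exponential size, and we do not know whether this search can be avoided. We have also not shown that the two decaying terms in \eqref{eq:rate}, or the threshold on $T$ in Theorem~\ref{thm:minimax}, are optimal.

\end{document}
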